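\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{assume}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{Linear Convergence of Unfolded ISTA without Support Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Liu, Wang and Yin proved that unfolded ISTA, with suitable weights and
thresholds, recovers sparse signals at a linear rate. Their proof, like the
shortest related arguments, follows the support of the iterates through the
network and estimates the linear step separately on and off that support. We
give a proof that needs neither device. After the weights are divided by
$1+\mu$, where $\mu$ is their coherence with the measurement matrix, one norm
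inequality controls a layer on every input, sparse or not. The theorem then
follows in a few lines, on the whole original range of sparsity and with the same
noise constant. A second short argument, which consists of expanding a square,
extends the theorem to all matrices with the null space property.
\end{abstract}

\section{Introduction}

We consider the estimation of a sparse signal $x^*\in\R^n$ from the data
\begin{equation}\label{eq:model}
  b=Ax^*+\varepsilon,
\end{equation}
where $A\in\R^{m\times n}$ has nonzero columns $A_1,\dots,A_n$, $m<n$, and
$\varepsilon$ is noise. The iterative shrinkage thresholding algorithm (ISTA)
\cite{ddd} alternates a gradient step on $\frac12\|b-Ax\|_2^2$ with the
soft-thresholding map $\eta_\theta(t)=\operatorname{sign}(t)\max(|t|-\theta,0)$,
applied to each coordinate. Learned ISTA (LISTA) \cite{gl} treats the iterations
as layers of a network and trains their matrices and thresholds. Its version with
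coupled weights, called LISTA-CP in \cite{clwy}, is
\begin{equation}\label{eq:cp}
  x^{k+1}=\eta_{\theta^k}\big(x^k+(W^k)^T(b-Ax^k)\big),\qquad k=0,1,2,\dots,
\end{equation}
with $W^k\in\R^{m\times n}$ and $\theta^k\ge0$. The main result of Chen, Liu,
Wang and Yin \cite[Theorem 2]{clwy} is that one choice of these parameters makes
the error decay geometrically to the noise level, for all bounded and
sufficiently sparse signals at once. This paper gives a simpler proof of that
result.

\subsection{Related Works}

The proof in \cite{clwy} selects weights through a linear program and defines
each threshold as a supremum over the signal class. An induction shows that no
iterate has a nonzero entry outside the true support. This fact is fed into a
second, coordinatewise estimate on the support, which is summed and maximized
over the class. ALISTA \cite{alista} adds step sizes to the same scheme.

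The shortest argument of this kind that we know is due to Jiao, Jin and Lu
\cite{jjl}, for $W^k=A$. It was adapted to general weights in \cite{zarka,ada}.
It uses explicit geometric thresholds and a joint induction on the support and
the $\ell_\infty$ error. For sparsity $s$ and coherence $\mu$, these papers
assume $2s\mu<1$, whereas \cite{clwy} needs only $(2s-1)\mu<1$.

Our normalization of the weights comes from Juditsky and Nemirovski \cite{jn1}.
They certify $\ell_1$ recovery through the size of $I-W^TA$, diagonal included,
and the rescaling $\mu\mapsto\mu/(1+\mu)$ occurs in their Theorem 1. Their
non-Euclidean matching pursuit \cite[Section 7]{jn2} propagates an $\ell_1$ error
bound by a scalar recursion like ours. That algorithm shrinks the correction
added to the iterate, so it is not of the form \eqref{eq:cp}.

Under null space conditions, linear convergence is known for restarted
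first-order methods \cite{rbd} and for networks that unfold such methods
\cite{cah}. Projection onto $\{x:Ax=b\}$ followed by adaptive shrinkage is
analyzed under restricted isometry in \cite{yjw}. Our second argument borrows the
classical analysis of subgradient methods with geometrically decreasing steps
\cite{goffin}.

\subsection{Motivations and Contributions}

Two questions guide the paper:
\begin{itemize}
\item The convergence theorem concerns only the size of the error. Can the
  induction that proves it do the same, with no loss in the range of $s$?
\item Is it necessary for the thresholds to remove all false positives?
\end{itemize}

\noindent\textbf{Our Contributions:}
\begin{itemize}
\item We observe that, in the normalization of \cite{jn1}, a layer of LISTA-CP
  maps a whole $\ell_1$ ball about $x^*$ into the next ball of a geometric
  sequence. This removes the support induction and the separate estimate on the
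  support (Theorem~\ref{thm:main}). The proof uses no outside result.
\item We show that the null space property is enough for linear convergence, by
  an argument that allows false positives (Theorem~\ref{thm:nsp}). This extension
  is not needed for Theorem~\ref{thm:main}.
\end{itemize}

\section{Algorithm Description}

We recall the setting of \cite{clwy} and then write down our parameters.

\subsection{Signals and Coherence}

\begin{assume}[Signal class]\label{as:signal}
The pair $(x^*,\varepsilon)$ belongs to
\[
  \X(B,s,\sigma)=\big\{(x^*,\varepsilon):\
  \|x^*\|_\infty\le B,\ \|x^*\|_0\le s,\ \|\varepsilon\|_1\le\sigma\big\},
\]
where $s\ge1$ and $\|x^*\|_0$ counts the nonzero entries of $x^*$.
\end{assume}

The generalized mutual coherence of $A$ is
\[
  \tilde\mu=\inf\Big\{\max_{i\ne j}|V_i^TA_j|:\
  V\in\R^{m\times n},\ V_i^TA_i=1\text{ for all }i\Big\}.
\]
Theorem 2 of \cite{clwy} asks that $s$ be sufficiently small. Its proof specifies
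this as $s<(1+1/\tilde\mu)/2$, that is, $(2s-1)\tilde\mu<1$. Since the inequality
is strict, we can fix a matrix $V$, depending only on $A$ and $s$, with
\begin{equation}\label{eq:V}
  V_i^TA_i=1\ \text{ for all }i,\qquad
  \mu:=\max_{i\ne j}|V_i^TA_j|<\frac1{2s-1}.
\end{equation}
Here $\mu>0$, because $m<n$ rules out $V^TA=I$.

\subsection{Damped Weights and Explicit Thresholds}

Set
\begin{equation}\label{eq:const}
  W=\frac{V}{1+\mu},\qquad \nu=\frac{\mu}{1+\mu},\qquad
  w=\max_{i,j}|W_{ij}|,\qquad q=2s\nu,\qquad C=\frac{2sw}{1-q}.
\end{equation}
By \eqref{eq:V} we have $2s\mu<1+\mu$, so $0<q<1$. The parameters of layer $k$ are
\begin{equation}\label{eq:param}
  W^k=W,\qquad \theta^k=\nu R_k+w\sigma,\qquad\text{where }\ R_k=sBq^k+C\sigma .
\end{equation}
The factor $1/(1+\mu)$ makes the diagonal of $I-W^TA$ obey the same bound as the
other entries, so the proof can treat all entries alike.

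\section{Convergence Analysis}

The following is Theorem 2 of \cite{clwy}, with its condition on $s$ written out.
All proofs are in the supplementary material.

\begin{theorem}[Convergence of LISTA-CP]\label{thm:main}
Let $s<(1+1/\tilde\mu)/2$, and run \eqref{eq:cp} from $x^0=0$ with the parameters
\eqref{eq:param}. For every $(x^*,\varepsilon)\in\X(B,s,\sigma)$ and every $k\ge0$,
\begin{equation}\label{eq:main}
  \|x^k-x^*\|_2\le\|x^k-x^*\|_1\le sB\exp(-ck)+C\sigma ,
\end{equation}
where $c=-\log q>0$ and $C>0$ depend only on $A$ and $s$.
\end{theorem}

\noindent\textbf{Discussion:}
Table~\ref{tab} compares the proofs. In \cite{clwy}, knowledge of the support
improves the contraction factor from $2s\mu$ to $(2s-1)\mu$, and so gives the full
range of $s$. Damping reaches the same range with no such knowledge. Our iterates
still have no false positives, but no layer relies on this property of its input.
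Thus \eqref{eq:main} holds from any starting point with $\|x^0-x^*\|_1\le R_0$.

\begin{table}[ht]
\centering
\caption{What each proof assumes and tracks.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
 & \cite{clwy} & \cite{jjl,zarka,ada} & Theorem~\ref{thm:main}\\
\midrule
Range & $(2s-1)\mu<1$ & $2s\mu<1$ & $(2s-1)\mu<1$\\
Induction on & support, $\ell_1$ error & support, $\ell_\infty$ error & $\ell_1$ error\\
Linear step bounded & on and off the support & on and off the support & once\\
Thresholds & supremum over $\X$ & explicit & explicit\\
\bottomrule
\end{tabular}
\end{table}

The statement in \cite{clwy} leaves $c$ and $C$ unspecified. The proof there takes
a matrix $V$ with $\mu=\tilde\mu$ and, writing $C_V=\max_{i,j}|V_{ij}|$, arrives at
\begin{equation}\label{eq:old}
  c_0=-\log\big((2s-1)\mu\big),\qquad C_0=\frac{2sC_V}{1+\mu-2s\mu}.
\end{equation}
For the same $V$, \eqref{eq:const} gives $C=C_0$. Our exponent is slightly
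smaller than $c_0$. Indeed $e^{c}=(1-\frac1{2s})e^{c_0}+\frac1{2s}$, so concavity
of the logarithm gives $(1-\frac1{2s})c_0\le c<c_0$. Appendix~\ref{app:exact}
shows that restoring one estimate on the support recovers $c_0$ itself.

\medskip
Our second result replaces coherence by a weaker hypothesis.

\begin{assume}[Null space property]\label{as:nsp}
There is an $\alpha\in(0,1]$ such that, whenever $Au=0$ and $|S|\le s$,
\[
  \sum_{i\notin S}|u_i|-\sum_{i\in S}|u_i|\ \ge\ \alpha\|u\|_2 .
\]
\end{assume}

\begin{theorem}[Convergence without incoherence]\label{thm:nsp}
Let Assumption~\ref{as:nsp} hold, let $A^\dagger$ be the pseudoinverse of $A$, and
put
\[
  \rho=\sqrt{1-\alpha^2/n},\qquad
  r_k=\sqrt s\,B\rho^k+\frac{\|A^\dagger\|_2}{1-\rho}\,\sigma .
\]
Run \eqref{eq:cp} from $x^0=0$ with $(W^k)^T=A^\dagger$ and
$\theta^k=\alpha r_k/n$. Then $\|x^k-x^*\|_2\le r_k$ for every
$(x^*,\varepsilon)\in\X(B,s,\sigma)$ and every $k\ge0$.

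If $s<(1+1/\tilde\mu)/2$, then Assumption~\ref{as:nsp} holds with $\alpha=1-q$.
\end{theorem}

Theorem~\ref{thm:nsp} therefore also implies \cite[Theorem 2]{clwy}. Its rate
depends on $n$, but it covers many more sparsity levels. By compactness,
Assumption~\ref{as:nsp} is equivalent to the usual null space property of order
$s$, which a Gaussian matrix has with high probability once
$m\gtrsim s\log(en/s)$ \cite{fr}. Coherence conditions stop at $s=O(\sqrt m)$
unless $A$ is nearly square \cite{jn1}.

\section{A Worked Example}

\textbf{Setting.}
Let $m=2s$, $n=2s+1$ and $\mu=1/(2s)$, and let $\one$ be the all-ones vector. Take
the columns of $A$ to be the unit vertices of a centered regular simplex, so that
$A^TA=(1+\mu)I-\mu\one\one^T$. Then $V=A$ satisfies \eqref{eq:V}, although
$2s\mu=1$. Let $\sigma=0$, $B>0$ and $x^*=B\chi_S$, where $\chi_S$ is the indicator
vector of a set $S$ of size $s$.

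\medskip\noindent\textbf{Without damping.}
Feed a layer with weight $V$ the input $x=x^*-B\chi_{\{j\}}$, where $j\notin S$.
Its $\ell_1$ error is $B$, and for this error level the rule of \cite{clwy}
prescribes the threshold $\mu B$. Since $I-V^TA=\mu(\one\one^T-I)$, the output is
$(1-2\mu)x^*$, whose $\ell_1$ error is again $2s\mu B=B$. With the original
parameters, then, the support hypothesis cannot simply be deleted.

\medskip\noindent\textbf{With damping.}
Now $I-W^TA=\one\one^T/n$, $q=2s/n$ and $\theta^k=Bq^{k+1}/2$. If
$x^k=(1-q^k)x^*$, the vector to be thresholded is $x^*-\theta^k\one$, so
$x^{k+1}=(1-q^{k+1})x^*$. Hence the $\ell_1$ bound in \eqref{eq:main} is an
equality at every layer.

\section{Conclusions}

With suitably scaled weights, the linear convergence of LISTA-CP rests on two
facts. The linear step turns an $\ell_1$ bound on the error into an $\ell_\infty$
bound, and thresholding around a sparse vector turns that back into an $\ell_1$
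bound. If the error is measured in $\ell_2$ instead, an equally elementary
computation needs only the null space property.

\newpage
\appendix
\begin{center}
{\Large\textbf{Supplementary Material}}
\end{center}

\paragraph{Some notation}
We write $S$ for the support of $x^*$, and $u_S$, $u_{S^c}$ for the restrictions of
a vector $u$ to $S$ and to its complement.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{Step 1: the weights.}
The diagonal entries of $I-W^TA$ equal $1-\frac1{1+\mu}=\nu$, and the others have
magnitude at most $\frac{\mu}{1+\mu}=\nu$. Hence
\begin{equation}\label{eq:holder}
  \|(I-W^TA)h\|_\infty\le\nu\|h\|_1\qquad\text{for all }h\in\R^n .
\end{equation}

\noindent\textbf{Step 2: the induction.}
We show that $\|x^k-x^*\|_1\le R_k$, which is \eqref{eq:main}. For $k=0$ we have
$\|x^*\|_1\le sB\le R_0$. Assume the bound for $k$. By \eqref{eq:model} and
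\eqref{eq:cp},
\begin{equation}\label{eq:layer}
  x^{k+1}=\eta_{\theta^k}(x^*+u),\qquad u=(I-W^TA)(x^k-x^*)+W^T\varepsilon ,
\end{equation}
and \eqref{eq:holder} gives $\|u\|_\infty\le\nu R_k+w\sigma=\theta^k$. So
$x^{k+1}_i=0$ wherever $x_i^*=0$. There are at most $s$ other coordinates, and each
is moved by at most $\theta^k$ when $u$ is added and by at most $\theta^k$ when it
is thresholded. Therefore
\[
  \|x^{k+1}-x^*\|_1\le2s\theta^k=qR_k+(1-q)C\sigma=R_{k+1}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:nsp}}

\begin{proof}
We argue by induction, starting from $\|x^*\|_2\le\sqrt sB\le r_0$. Assume that
$\|x^k-x^*\|_2\le r_k$, and write $\theta=\theta^k$. The matrix $I-A^\dagger A$ is
the orthogonal projection onto $\ker A$. Thus $u=(I-A^\dagger A)(x^k-x^*)$
satisfies $Au=0$ and $t:=\|u\|_2\le r_k$, and
$x^{k+1}=\eta_\theta(x^*+u+A^\dagger\varepsilon)$.

\medskip\noindent\textbf{Step 1: expanding the square.}
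Let $z=\eta_\theta(x^*+u)$. For $i\in S$ we have $|z_i-x_i^*|\le|u_i|+\theta$. For
$i\notin S$ we have $|z_i-x_i^*|=\max(|u_i|-\theta,0)\le\big||u_i|-\theta\big|$.
Squaring, summing and using Assumption~\ref{as:nsp}, we obtain
\[
  \|z-x^*\|_2^2\le t^2-2\theta\big(\|u_{S^c}\|_1-\|u_S\|_1\big)+n\theta^2
  \le t^2-2\alpha\theta t+n\theta^2 .
\]
The last expression is convex in $t$. Since $\theta=\alpha r_k/n$, it equals
$\rho^2r_k^2$ at $t=r_k$ and $\alpha^2r_k^2/n$ at $t=0$. The second value is at most
the first, because $\alpha\le1$ and $n\ge2$. Hence $\|z-x^*\|_2\le\rho r_k$.

\medskip\noindent\textbf{Step 2: the noise.}
The map $\eta_\theta$ is $1$-Lipschitz in each coordinate, and
$\|\varepsilon\|_2\le\|\varepsilon\|_1\le\sigma$. Therefore
\[
  \|x^{k+1}-x^*\|_2\le\|z-x^*\|_2+\|A^\dagger\varepsilon\|_2
  \le\rho r_k+\|A^\dagger\|_2\,\sigma=r_{k+1}.
\]

\noindent\textbf{Step 3: the last assertion.}
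This implication is standard; compare \cite{jn1}. Let $s<(1+1/\tilde\mu)/2$ and
$Au=0$. By \eqref{eq:holder}, $\|u\|_\infty\le\nu\|u\|_1$. For any index set $T$
with $|T|\le s$, it follows that
\[
  \|u_{T^c}\|_1-\|u_T\|_1=\|u\|_1-2\|u_T\|_1\ge(1-2s\nu)\|u\|_1\ge(1-q)\|u\|_2 .
  \qedhere
\]
\end{proof}

\section{Recovering the exponent $c_0$}\label{app:exact}

Neither theorem depends on this section. It shows that \eqref{eq:main} can also be
achieved with exactly the constants \eqref{eq:old}, for any $V$ satisfying
\eqref{eq:V}. The added estimate on the support is the one used in \cite{clwy}.

Put $q_0=(2s-1)\mu$ and $R'_k=sBq_0^k+C_0\sigma$, and take $W^k=V$ and
$\theta^k=\mu R'_k+C_V\sigma$. Suppose that $x^k$ vanishes off $S$ and that
$\|x^k-x^*\|_1\le R'_k$, as is the case for $x^0=0$. Define $u$ by
\eqref{eq:layer} with $V$ in place of $W$. All entries of $I-V^TA$ have magnitude at
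most $\mu$, so $\|u\|_\infty\le\theta^k$ and $x^{k+1}$ vanishes off $S$. The diagonal
of $I-V^TA$ is zero, so each column indexed by $S$ has at most $s-1$ nonzero entries
in the rows indexed by $S$. Thus $\|u_S\|_1\le(s-1)\mu R'_k+sC_V\sigma$, and
\[
  \|x^{k+1}-x^*\|_1\le\|u_S\|_1+s\theta^k\le q_0R'_k+2sC_V\sigma=R'_{k+1},
\]
which completes the induction. One may take $\mu=\tilde\mu$ here: the matrices
$I-V^TA$ with zero diagonal form a nonempty affine subspace of $\R^{n\times n}$, on
which the entrywise maximum norm attains its minimum.

\end{document}
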